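# Model-based RL without Conditional Independence: Erasure Governs the Sample Complexity of Local Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored MDPs are the standard example in which model-based reinforcement learning (RL) is exponentially more sample-efficient than model-free RL. They assume that interactions are local, and also that the next-state variables are conditionally independent. The second assumption typically fails once two local interactions occur between observations. We determine what is learnable without it.

In our setting, a transition is an unobserved bounded-depth circuit of local stochastic gates. Some gates are invertible as matrices and the others are arbitrary. We introduce a combinatorial parameter $b$, the *erasure width*, and show that it governs the sample complexity of every architecture: up to polynomial factors, between $2^{\Omega(b)}$ and $2^{O(b^2)}$ trajectories are needed. We also prove an exact dichotomy for gate sets that contain the permutations. Learning is polynomial at every constant depth if all gates are invertible, and exponential at some constant depth otherwise. Finally, observing a factored MDP only at every second frame can make it exponentially hard for all algorithms, while any constant frame skip is learnable below a constant noise level.

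## 1 Introduction

Sun et al. (2019) proved that learning a model can save exponentially many samples. Their example is the factored MDP, in which each of $d$ state variables is updated from a few parents. Their analysis of it rests on one property: if a model mispredicts the next state, then it mispredicts the individual variables. Every error can thus be detected in a small window, and there are few windows to explore.

Factored MDPs are usually justified by locality, since the parts of a large system interact only with their neighbors. The property above comes from a different assumption, namely that the next-state variables are independent given the current state and action. Local systems rarely satisfy it. If a machine fails at random and disturbs two neighbors before the next observation, the neighbors become dependent. Chains of such events can couple the whole system within one time step. Is the advantage of model-based RL due to locality, or to this idealization?

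Our results support the following answer:

> *Locality suffices for sample-efficient RL as long as the unobserved dynamics erase information only in small clusters. A large cluster can hide every model error from the learner.*

We make four contributions.

1. We define the erasure width $b$ of an architecture. For every bounded-depth architecture, we prove a lower bound of order $2^{b}$ (Theorem 3) and an upper bound of $2^{O(b^2)}$ times a polynomial (Theorem 8). The lower bound needs a horizon of at least $b+2$, and sufficiently large constants for the alphabet size and the permitted conditioning of the gates.
2. The upper bound follows from a tensorization inequality for total variation (Theorem 5). It assumes no weak dependence, positivity or Markov property. It covers transitions that are far from every Bayesian network of in-degree $o(\sqrt d)$ (Proposition 6).
3. We classify the closed gate sets that contain the permutations: RL is polynomial at every constant depth if and only if no gate is singular (Theorem 9). We also show that our doubly exponential dependence on depth is unavoidable (Proposition 10).
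4. For factored MDPs with frame skipping, we prove that the sample complexity changes from polynomial to exponential between two constant noise levels (Theorem 11).

All results concern sample complexity. As in Sun et al. (2019), computation is unrestricted, and the wiring and the reward function are known.

## 2 Preliminaries

**Notation.** Let $\mathcal O$ be an alphabet of size $k\ge2$. We treat signed measures on $\mathcal O^d$ as column vectors, so stochastic matrices have column sums one. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and the operator norm it induces. The marginal of $\nu$ on $S\subseteq[d]$ is $\nu_S$. An operator *acts on* $S$ if it is the tensor product of an operator on those coordinates with the identity on the rest. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

### 2.1 Basic Definitions

An episode starts from a known state $x_1\in\mathcal O^d$ and has $H$ steps. At step $h$, the agent sees $x_h$, chooses one of $K\ge2$ actions $a_h$, and moves to $x_{h+1}\sim P(\cdot\mid h,x_h,a_h)$. Rewards are known nonnegative functions of $(h,x_h,a_h)$. They sum to at most one along every sequence of states and actions.

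The learner is given a class $\mathcal M$ that contains the true model $M^\star$. For $M\in\mathcal M$, let $P_M$, $\pi_M$ and $v_M$ be its transition kernel, optimal policy and optimal value. Let $v^\pi$ be the value of $\pi$ in $M^\star$, and let $v^\star=v_{M^\star}$. The learner may output any randomized policy.

We write $N(\mathcal M,\epsilon,\delta)$ for the least number of trajectories with which some algorithm outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, for every $M^\star\in\mathcal M$. Upper bounds hold for every reward function and initial state. Lower bounds exhibit one of each.

### 2.2 Model Class

Fix integers $m\ge2$ and $D\ge1$. We call the $d$ coordinates *wires*.

**Definition 1 (Local dynamics).** An *architecture* $\mathfrak A$ consists of $D$ layers of gates. Each gate $g$ has a nonempty set of at most $m$ wires and a set $\mathrm{pa}(g)\subseteq[d]$ of at most $m$ parents. It is labeled *invertible* or *erasing*. Gates in the same layer have disjoint wires.

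For $\alpha\in(0,1]$, a model in $\mathcal M(\mathfrak A,\alpha)$ assigns to each gate $g$, and each value of $(h,a,x[\mathrm{pa}(g)])$, a stochastic matrix $G$ on the wires of $g$. An invertible gate must satisfy $\|G^{-1}\|\le1/\alpha$. An erasing gate is unrestricted. To sample from $P(\cdot\mid h,x,a)$, we place $x$ on the wires and apply the layers in order. Only the final wire values are observed.

Invertibility means that distinct input distributions produce distinct output distributions. The inverse may have negative entries, and the gate may be very noisy. Examples include:

- permutations, with $\alpha=1$;
- any local rule that stays idle with probability at least $(1+\alpha)/2$;
- a continuous-time chain with jump rate at most one, run for time $t$, with $\alpha=e^{-2t}$.

Resetting a variable is not invertible.

**Definition 2 (Erasure width).** A *chain* is a sequence of gates in increasing layers in which consecutive gates share a wire. The *past* of $g$ is the set of gates from which a chain leads to $g$, including $g$ itself. Two erasing gates are *linked* if their pasts intersect. An *erasure cluster* is a connected component of this relation. The *erasure width* $b(\mathfrak A)$ is the largest number of gates in a cluster, or $1$ if there are no erasing gates.

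**Running Example.** A factored MDP is a single layer of one-wire erasing gates, so $b=1$. Appending any constant number of invertible layers keeps $b=1$, although all $d$ outputs may become dependent. Appending a layer that overwrites the intermediate values can raise $b$ to order $d$.

## 3 Is Locality Enough?

Our first result says that a large erasure cluster defeats every algorithm, whatever the surrounding architecture.

**Theorem 3.** There are constants $k_0$ and $\alpha_0>0$, depending only on $(m,D)$, such that the following holds for all $k\ge k_0$, $\alpha\le\alpha_0$ and $H\ge3$. For every architecture $\mathfrak A$,
$$N\big(\mathcal M(\mathfrak A,\alpha),\tfrac14,\tfrac13\big)\ \ge\ \tfrac23\cdot2^{\min\{b(\mathfrak A),\,H-2\}}-2 .$$

The proof is in Appendix C. The agent types a password $z\in\{0,1\}^n$, and the environment compares it with a secret $p$. Arrange $n$ linked erasing gates in a tree. Each edge $e$ carries a hidden fair coin $r_e$, and each gate $i$ has a private fair coin $u_i$. Gate $i$ outputs
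$$y_i=\bigoplus_{e\ni i}r_e\ \oplus\ u_i\,(z_i\oplus p_i)\tag{1}$$
and erases the coins. If $z=p$, then $y$ has even parity. Otherwise $y$ is exactly uniform, so a failed attempt reveals nothing about which bits were wrong.

**Running Example.** The separation of Sun et al. (2019) also uses a password, but there the next state displays the wrong bits. A model-based learner reads them and a model-free learner cannot. Equation (1) shows that local hidden randomness can remove this information entirely.

## 4 Locally Witnessed Misfit

The following property is what our algorithm needs from a model class.

**Definition 4 (Local witnesses).** A class $\mathcal M$ has *$(J,\omega,C,\gamma)$-local witnesses*, where $C\ge1$, if there are sets $W_j,Z_j\subseteq[d]$ for $j\in[J]$, each of size at most $\omega$, with two properties.

1. In every model, the marginal of $P(\cdot\mid h,x,a)$ on the *window* $W_j$ depends on $x$ only through $x[Z_j]$.
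2. For any two models and any $(h,x,a)$, the next-state distributions $\mu,\mu'$ satisfy
$$\|\mu-\mu'\|\le C\sum_{j=1}^J\|(\mu-\mu')_{W_j}\|+\gamma .\tag{2}$$

For product distributions, (2) holds with singleton windows, $C=1$ and $\gamma=0$. This is where Sun et al. (2019) use conditional independence. Our main technical result replaces that step.

**Theorem 5 (Tensorization).** Let $\omega=b(\mathfrak A)^2m^{10D}$. The class $\mathcal M(\mathfrak A,\alpha)$ has $(d,\ \omega,\ 8\alpha^{-3\omega},\ 0)$-local witnesses.

The proof is in Appendix A. It writes $\mu=Tq$ and $\mu'=T'q'$, where $q,q'$ are products over small blocks and $T,T'$ are invertible circuits. It then compares $\varphi=T^{-1}\mu'$ with $q$.

The difficulty is that $\|T^{-1}\|$ can be exponential in $d$, so the signed measure $\varphi$ could be enormous. We express each local defect of $\varphi$ as a small local operator applied to $\varphi$ itself. This gives $\|\varphi-q\|\le\eta\|\varphi\|$, where $\eta$ is a multiple of the sum of the window errors. When $\eta$ is small, this inequality also bounds $\|\varphi\|$.

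The theorem cannot be obtained by adding a few arcs between the next-state variables of a factored MDP, as the next example shows.

**Proposition 6.** Place the wires on an $L\times L$ torus, with $L\ge6$ even. Start from the zero state. For each edge, flip both endpoints with probability $3/8$. This is a circuit of invertible gates with $D=4$ and $\alpha=1/4$. Its output is at distance at least $c$ from every Bayesian network on the wires with in-degree at most $L/2-2$, where $c>0$ is an absolute constant.

The proof is in Appendix E.

## 5 A Model-based Algorithm

### 5.1 Algorithm

We use optimism with confidence sets on windows, following Osband and Van Roy (2014). A *cell* is a tuple $c=(j,h,a,u)$ with $u\in\mathcal O^{Z_j}$. An episode *visits* $c$ if $a_h=a$ and $x_h[Z_j]=u$. Let $p_M(c)$ be the law of $x_{h+1}[W_j]$ on such a visit in model $M$.

> **Algorithm 1.** Inputs: $\mathcal M$, the sets $(W_j,Z_j)$, $N$, $\delta$.
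>
> Set $\beta=k^{\omega/2}+\sqrt{2\log(2JHKk^\omega N/\delta)}$. For $t=1,\dots,N$:
>
> 1. For each cell $c$, let $n_t(c)$ be the number of earlier visits. Let $\hat p_t(c)$ be the empirical law of the window on those visits.
> 2. Let $\mathcal M_t$ contain the models with $\|p_M(c)-\hat p_t(c)\|\le\beta/\sqrt{n_t(c)}$ for all visited cells.
> 3. Choose $M_t\in\arg\max_{M\in\mathcal M_t}v_M$, and run $\pi_t=\pi_{M_t}$ for one episode. If $\mathcal M_t$ is empty, run any policy.
>
> Output the uniform mixture of $\pi_1,\dots,\pi_N$.

All classes in this paper are compact, so the maximum is attained.

### 5.2 Sample complexity results

**Theorem 7.** Suppose that $\mathcal M$ has $(J,\omega,C,\gamma)$-local witnesses with $\gamma\le\epsilon/(2H)$. Then Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, using
$$N=\tilde O\big(C^2J^2H^2Kk^{2\omega}/\epsilon^2\big)$$
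trajectories.

The proof is in Appendix B. Substituting Theorem 5 gives our main upper bound.

**Theorem 8.** For every architecture $\mathfrak A$ of erasure width $b$,
$$N\big(\mathcal M(\mathfrak A,\alpha),\epsilon,\delta\big)=\tilde O\left((k/\alpha)^{6b^2m^{10D}}\cdot\frac{d^2H^2K}{\epsilon^2}\right).$$

To compare this with Theorem 3, fix $m$, $D$, $K$, $k\ge k_0$ and $\alpha\le\alpha_0$. Take $H=d$, $\epsilon=1/4$ and $\delta=1/3$. For any sequence of architectures, the sample complexity is quasi-polynomial in $d$ if and only if $b$ is polylogarithmic. It is $2^{d^{\Omega(1)}}$ if and only if $b=d^{\Omega(1)}$. It is polynomial whenever $b=O(\sqrt{\log d})$.

**Comparison with witness rank.** Consider the misfit that Sun et al. (2019, Section 6) use for factored MDPs, with windows in place of single variables:
$$\frac1K\sum_{j,a,u}\Pr\nolimits^{\pi_M}\big[x_h[Z_j]=u\big]\cdot\big\|p_{M'}(j,h,a,u)-p_{M^\star}(j,h,a,u)\big\| .$$
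As a matrix in $(M,M')$, it has rank at most $dKk^\omega$. Theorem 5 shows that it dominates the average Bellman error up to the factor $CK$. Bounded erasure width therefore gives witness rank $O(dK)$ in their sense.

**Classification of gate sets.** We can also fix the available gates and let the wiring vary. Let $\Gamma$ be a set of stochastic matrices, each on at most $m$ wires. A *$\Gamma$-model* has an unrestricted first layer, as a factored MDP does, and takes all its later gates from $\Gamma$.

**Theorem 9 (Dichotomy).** Fix $k\ge2$ and $m\ge3$. Let $\Gamma$ be closed and contain every permutation matrix on at most $m$ wires.

1. Suppose that every matrix in $\Gamma$ is invertible. Then for every $D$ and every wiring of depth $D$, the $\Gamma$-models are learnable from $\tilde O(C_{\Gamma,D}\,d^2H^2K/\epsilon^2)$ trajectories.
2. Suppose that some matrix in $\Gamma$ is singular. Then there is a constant $D$ such that, for all large $d$, the $\Gamma$-models on some wiring of depth $D$ require $2^{\Omega(d)}$ trajectories. This holds with $K=2$, $H\le d$, $\epsilon=1/4$ and $\delta=1/3$.

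**Dependence on depth and conditioning.** Theorem 8 contains the factor $(1/\alpha)^{2^{O(D)}}$. A factor of this form is necessary.

**Proposition 10.** Let $k=m=K=2$, $\alpha\in(0,1)$, $\ell\ge1$ and $n\ge3$. There is an architecture with erasure width $1$, depth $2\ell+4$ and $d\le n(2^\ell+2)$ such that, for $H=n+2$,
$$N\big(\mathcal M(\mathfrak A,\alpha),\tfrac14,\tfrac13\big)=\Omega\big(\min\{2^n,\ \alpha^{-2^\ell}/n\}\big).$$

Both results are proved in Appendix C.

## 6 Case Study on Frame Skipping

Suppose that the environment is a factored MDP, but the agent holds each action for $F\ge2$ frames and sees only the last. Each variable has at most $m$ parents and at most $m$ children, and this graph is known. The conditional probability tables are unknown and may vary with time.

Each frame overwrites the previous one, so erasure can occur throughout the system and Theorem 8 gives no useful bound. Learnability then depends on how much randomness is erased. We say that the hidden frames have *noise at most $\sigma$* if every conditional distribution in them gives probability at least $1-\sigma$ to some value. The observed frame is unrestricted.

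**Theorem 11.** Fix $k$, $m$ and $F$.

1. There is $\sigma_0=\sigma_0(m,F)>0$ such that models with noise at most $\sigma_0$ are learnable from $\tilde O\big(K(dH/\epsilon)^{O(1)}\big)$ trajectories. The exponent depends only on $(k,m,F)$.
2. Suppose that $m\ge4$ and $\sigma\ge1-2^{-1/(F-1)}$. Then for some graph, with $K=2$ and $H\le d$, models with noise at most $\sigma$ require $2^{\Omega(d)}$ trajectories for $\epsilon=1/4$ and $\delta=1/3$.

In particular, hiding every second frame can make a factored MDP exponentially hard. The constant $\sigma_0$ does not depend on $d$, so part 1 allows order $d$ hidden random events in every step.

The proof of part 1, in Appendix D, uses a second tensorization inequality (Lemma 15). That inequality holds for any two distributions with a common dependency graph, and it leads to windows of logarithmic size.

## 7 Related Work

Polynomial sample complexity for factored MDPs goes back to Kearns and Koller (1999). Later work sharpened the rates (Osband and Van Roy, 2014; Tian et al., 2020; Chen et al., 2021) and handled unknown structure (Rosenberg and Mansour, 2021), under conditional independence. Deng et al. (2022) drop independence, but require the value function to be a sum of local terms. We place no structure on the value function. Nodelman et al. (2002) observed that discretizing time entangles local variables.

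General theories such as bilinear classes (Du et al., 2021), the decision-estimation coefficient (Foster et al., 2021) and optimistic likelihood methods (Liu et al., 2023) extend the witness rank framework. They bound sample complexity by a coefficient that must then be evaluated for each class. To our knowledge, it had not been evaluated for hidden local dynamics.

Subadditivity inequalities are known for Bayesian networks (Daskalakis and Pan, 2017) and for causal models with bounded confounded components (Acharya et al., 2018). Erasure clusters resemble confounded components, but dependence created by subsequent invertible gates does not enlarge them. In Proposition 6 all outputs lie in one confounded component, while $b=1$.

Conjugating a local projection through a shallow circuit is a standard tool for unitary quantum circuits (Yu and Wei, 2023; Huang et al., 2024), and we borrow it. There the inverse circuit preserves norms. Recent results for noisy circuits assume local recovery channels (Hu et al., 2026) or an approximate Markov property (Liu and Wild, 2026). Theorem 5 assumes neither.

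The masking in (1) comes from local sampling of parity (Babai, 1987) and from private computation (Feige et al., 1994; Applebaum et al., 2006). Theorem 9 uses the uncomputation technique of Bennett (1973). The expansion in Lemma 15 is a polymer representation in the sense of Gruber and Kunz (1971).

## 8 Discussion

The sample efficiency of model-based RL extends well beyond conditionally independent transitions. Among bounded-depth local systems, it is limited by the size of the erasure clusters.

Two quantitative gaps remain. The exponents in Theorems 3 and 8 are $b$ and $b^2$, so we do not know whether $b=O(\log d)$ always gives polynomial sample complexity. The two noise levels in Theorem 11 are also far apart, and we do not locate a sharp threshold between them.

## Appendix A. Proof of Theorem 5

A *signed circuit* of depth $\ell$ is a product of $\ell$ layers. Each layer consists of real matrices on disjoint sets of at most $m$ wires. Each matrix $G$ has column sums one and satisfies $\|G\|,\|G^{-1}\|\le1/\alpha$. The matrix $G^{-1}$ also has column sums one, so the inverse of a signed circuit is a signed circuit.

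**Lemma 12 (Light cones).** Let $V$ be a signed circuit of depth $\ell$, and let $S\subseteq[d]$. There are sets $S^+,S^-\supseteq S$, each of size at most $m^\ell|S|$ and determined by $S$ and the wiring, with the following properties.

(a) If $A$ acts on $S$, then $VAV^{-1}$ acts on $S^+$ and $\|VAV^{-1}\|\le\alpha^{-2m^\ell|S|}\|A\|$.

(b) For every signed measure $\nu$, we have $\|(V\nu)_S\|\le\alpha^{-m^\ell|S|}\|\nu_{S^-}\|$.

*Proof.* Consider one layer. At most $|S|$ of its gates meet $S$, and adding their wires to $S$ gives a set of size at most $m|S|$. In (a), every other gate cancels against its inverse. In (b), every other gate disappears under marginalization, because its columns sum to one.

Iterating over the layers retains at most $|S|(1+m+\dots+m^{\ell-1})\le m^\ell|S|$ gates. Each contributes a factor of at most $\alpha^{-2}$ in (a) and $\alpha^{-1}$ in (b). ∎

**Lemma 13.** Let $q,q'$ be distributions that are products over a common partition of $[d]$ into blocks of size at most $s$. Let $T,T'$ be signed circuits of depth $D$ whose gates are stochastic. Put $\mu=Tq$, $\mu'=T'q'$ and $w=m^{5D}s^2$. For each block $B$, there is a set $W_B$ of size at most $w$, determined by the partition and the wirings, such that
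$$\|\mu'-\mu\|\le8\alpha^{-3w}\sum_B\|(\mu'-\mu)_{W_B}\| .$$

*Proof.* Let $U=T^{-1}T'$, a signed circuit of depth $2D$. Let $\varphi=Uq'=T^{-1}\mu'$, which has total mass one. Let $R_B=q_B\mathbf 1^\top$ be the stochastic operator that discards block $B$ and resamples it from $q_B$. Write $\Lambda=m^{2D}$.

*Step 1: telescoping.* Applying all the operators $R_B$ to $\varphi$ gives $q$. Each has norm one. Applying them one at a time therefore shows that
$$\|\varphi-q\|\le\sum_B\|(I-R_B)\varphi\| .\tag{3}$$

*Step 2: each defect is a local operator applied to $\varphi$.* By Lemma 12(a), the operator $A_B=U^{-1}(I-R_B)U$ acts on a set that contains $B$ and has at most $\Lambda s$ wires. Let $S_B$ be the union of the blocks that meet this set. Then $|S_B|\le\Lambda s^2$.

The distribution $q'$ is a product across $S_B$ and its complement. Hence
$$A_Bq'=v_B\otimes q'_{[d]\setminus S_B},\qquad\text{where } v_B=(A_Bq')_{S_B}.$$
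Let $E_B=v_B\mathbf 1^\top$ act on $S_B$. Then $\|E_B\|=\|v_B\|$ and $A_Bq'=E_Bq'$. It follows that
$$(I-R_B)\varphi=UA_Bq'=UE_Bq'=(UE_BU^{-1})\varphi .$$
Lemma 12(a) now gives
$$\|(I-R_B)\varphi\|\le\alpha^{-2\Lambda^2s^2}\,\|v_B\|\,\|\varphi\| .\tag{4}$$

*Step 3: a window controls $v_B$.* We have $(I-R_B)q=0$ and $\varphi-q=T^{-1}(\mu'-\mu)$. Therefore
$$v_B=\big(U^{-1}(I-R_B)T^{-1}(\mu'-\mu)\big)_{S_B}.$$
Apply Lemma 12(b) to $U^{-1}$. This costs a factor $\alpha^{-\Lambda^2s^2}$ and replaces $S_B$ by a set of size at most $\Lambda^2s^2$ that contains $B$. Removing $I-R_B$ then costs a factor $2$. Finally, apply Lemma 12(b) to $T^{-1}$. We obtain a set $W_B$ of size at most $m^D\Lambda^2s^2=w$ with
$$\|v_B\|\le2\alpha^{-\Lambda^2s^2-w}\,\|(\mu'-\mu)_{W_B}\| .\tag{5}$$

*Step 4: absorbing the norm of $\varphi$.* Put $\eta=2\alpha^{-3w}\sum_B\|(\mu'-\mu)_{W_B}\|$. Since $\Lambda^2s^2\le w/2$, inequalities (3)–(5) give
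$$\|\varphi-q\|\le\eta\|\varphi\|\le\eta\,(1+\|\varphi-q\|).$$
If $\eta\le1/2$, then $\|\varphi-q\|\le2\eta$. Because $T$ is stochastic, $\|\mu'-\mu\|=\|T(\varphi-q)\|\le2\eta$. If $\eta>1/2$, then $\|\mu'-\mu\|\le2\le4\eta$. ∎

**Proof of Theorem 5.** Call a gate *early* if it lies in the past of an erasing gate, and *late* otherwise. All late gates are invertible. A late gate shares no wire with an early gate in a later layer, since it would then be early itself. We can therefore execute all the early gates first.

For each cluster, form a block from the wires of all gates in the pasts of its members. These blocks are disjoint. Indeed, if two such gates share a wire, then one of them is in the past of the other, and so the two clusters coincide. The past of one gate involves at most $m^D$ wires, so each block has size at most $s=bm^D$. Make every remaining wire a block of its own.

Fix a model and a triple $(h,x,a)$. The early gates produce a distribution that is a product over these blocks. The late gates form an invertible circuit of depth $D$. The partition and the wiring do not depend on the model or on $(h,x,a)$. Lemma 13 thus gives (2), with at most $d$ windows of size at most $w=b^2m^{7D}$.

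By the counting in Lemma 12, the marginal on a window involves at most $m^Dw$ input wires and at most $m^Dw$ gates. Let $Z$ consist of these wires and the parents of these gates. Then $|Z|\le(m+1)m^Dw\le b^2m^{10D}$. ∎

## Appendix B. Proof of Theorem 7

There are at most $JHKk^\omega$ cells, and each is visited at most once per episode. On each visit to $c$, the window has conditional law $p_{M^\star}(c)$ given the past. Its successive values can therefore be viewed as a prefix of an i.i.d. sequence.

For $n$ such samples, the expected $\ell_1$ error of the empirical law is at most $\sqrt{k^\omega/n}$. By McDiarmid's inequality, the error exceeds its mean by $\xi$ with probability at most $e^{-n\xi^2/2}$. Take a union bound over the cells and over $n\le N$. With probability at least $1-\delta/2$, we have $M^\star\in\mathcal M_t$ for all $t$.

Let $c_{t,h,j}$ be the cell with indices $j,h$ that episode $t$ visits, and define
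$$Y_t=\sum_{h,j}\max\{1,n_t(c_{t,h,j})\}^{-1/2}\in[0,HJ].$$
Let $\mathbb E_t$ denote expectation given the earlier episodes. The optimal value function of $M_t$ takes values in $[0,1]$. On the event above, optimism and telescoping of its Bellman equation give
$$v^\star-v^{\pi_t}\le v_{M_t}-v^{\pi_t}\le\sum_h\mathbb E_t\big\|(P_{M_t}-P_{M^\star})(\cdot\mid h,x_h,a_h)\big\|\le H\gamma+2C\beta\,\mathbb E_tY_t .$$
The last step uses (2) and the fact that both models lie in $\mathcal M_t$. For an unvisited cell, it uses $2\le2\beta$.

A cell visited $n$ times contributes at most $3\sqrt n$ to $\sum_tY_t$. There are $NHJ$ visits in total. By Cauchy–Schwarz,
$$\sum_tY_t\le3HJ\sqrt{Kk^\omega N}.$$
By Azuma's inequality, with probability at least $1-\delta/2$,
$$\sum_t\mathbb E_tY_t\le\sum_tY_t+HJ\sqrt{2N\log(2/\delta)}.$$
The suboptimality of the output is therefore at most
$$H\gamma+\frac{2C\beta HJ}{\sqrt N}\Big(3\sqrt{Kk^\omega}+\sqrt{2\log(2/\delta)}\Big).$$
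This is at most $\epsilon$ for the stated $N$. ∎

## Appendix C. Lower Bounds and the Dichotomy

### C.1 A family of locks

A family $\{M_p:p\in\{0,1\}^n\}$ is a *$\zeta$-lock* if it has the following properties.

- Only the transition at step $n+1$ depends on $p$.
- The first $n$ steps are deterministic and record a password $z\in\{0,1\}^n$ of the agent's choice.
- Step $n+1$ produces a string $y\in\{0,1\}^n$. It is uniform on the even strings if $z=p$, and uniform on all strings otherwise.
- The only reward is $\mathbf 1\{y\text{ is even}\}$, paid at step $n+2$.
- There is a kernel $Q$, independent of $p$, with the following property. Whenever $z\ne p$, the entire state produced at step $n+1$ can be coupled with a sample from $Q(\cdot\mid z)$ so that they differ with probability at most $\zeta$.

**Lemma 14.** For any algorithm that uses at most $N$ trajectories on a $\zeta$-lock, there is a $p$ for which its output is $1/4$-optimal with probability at most $(N+2)2^{-n}+N\zeta$.

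*Proof.* A policy has value $\frac12+\frac12\Pr[z=p]$ in $M_p$. It is $1/4$-optimal only if it types $p$ with probability at least $1/2$.

Let $M_0$ use $Q$ at step $n+1$, and run the algorithm on $M_0$. Let $\mathcal Z$ contain the passwords it tries, together with those that its output types with probability at least $1/2$. Then $|\mathcal Z|\le N+2$.

The runs on $M_0$ and $M_p$ can be coupled to agree until $p$ is tried, except with probability $N\zeta$. The success probability on $M_p$ is thus at most $\Pr_{M_0}[p\in\mathcal Z]+N\zeta$. Averaging over $p$ finishes the proof. ∎

For any tree on $[n]$, equation (1) gives $y$ the required law. To see this, note that $r\mapsto(\bigoplus_{e\ni i}r_e)_i$ is a linear map from $\{0,1\}^{n-1}$ to the even strings. It is injective, because a nonempty forest has a leaf, and hence it is bijective. If $z\ne p$, then the second term of (1) is an independent string of uniform parity, so $y$ is uniform.

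All constructions below start from the zero state.

### C.2 Proof of Theorem 3

Let $n=\min\{b,H-2\}$. The claim is vacuous if $n=1$. Otherwise, choose erasing gates $g_1,\dots,g_n$ and a tree of links on them. For each edge $e=\{i,j\}$, choose a gate $f_e$ in the pasts of both $g_i$ and $g_j$.

**Registers.** We view each wire as a collection of binary registers. Each $g_i$ has registers $z_i$ and $y_i$ on one of its wires.

For each edge $e$ and endpoint $i$, fix a chain $f_e=c_0,c_1,\dots,c_\ell=g_i$. Give the pair $(e,i)$ a *route* of $\ell$ private registers, the $t$-th of which lies on a wire shared by $c_{t-1}$ and $c_t$. If $\ell=0$, the route is a single register on a wire of $g_i$.

The past of a gate contains at most $m^D$ gates, and a gate lies in the past of at most $m^D$ gates. The tree therefore has degree at most $m^{2D}$. It follows that each gate is used by at most $m^{3D}$ routes. Each wire then needs at most $r=D^2m^{3D}+2D$ registers. Take $k_0=2^r$. If $k>k_0$, a gate acts as the identity whenever one of its wires holds a surplus symbol.

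**Dynamics.** Map the actions onto $\{0,1\}$. At step $h\le n$, gate $g_h$ adds the action bit to $z_h$, and all other gates are identities. At step $n+1$, each gate performs those of the following tasks that apply to it, in order.

1. If it is $f_e$, it writes the same fair coin $r_e$ into the first registers of the two routes of $e$.
2. If it is an interior gate $c_t$ of a chain, it swaps registers $t$ and $t+1$ of that route.
3. If it is $g_i$, it reads the coins in the last registers of its routes, writes $y_i$ according to (1), and resets those registers to zero.

All later steps are identities.

For task 1, apply the matrix $\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix}$ to one register, and then add that register to the other. The inverse of this matrix has norm $3$. Task 2 is a permutation, and only erasing gates perform task 3. So every gate labeled invertible has inverse norm at most $3^{m^{3D}}$. Take $\alpha_0=3^{-m^{3D}}$.

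After step $n+1$, every route register is zero and the state contains only $(z,y)$. The family is a $0$-lock. Lemma 14 gives $(N+2)2^{-n}\ge2/3$. ∎

### C.3 Proof of Theorem 9

**Part 1.** The set $\Gamma$ is compact, so the inverses of its matrices have norm at most $1/\alpha$ for some $\alpha>0$. Label the first layer erasing and the other layers invertible. The erasure width is $1$, and Theorem 8 applies.

**Part 2.** Identify $\mathcal O$ with $\mathbb Z_k$. Let $G\in\Gamma$ be singular, acting on $m'$ wires. Its columns sum to one, so every vector in its kernel has total mass zero. Normalize the positive and negative parts of a nonzero such vector. This gives distributions $\nu_0,\nu_1$ with disjoint supports and $G\nu_0=G\nu_1$.

We use $G$ to erase a bit $r$ exactly. In the first layer, fill two banks of $m'$ wires with independent samples from $\nu_0$ and $\nu_1$. Then proceed as follows.

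1. Swap the banks if $r=1$, using three-wire controlled swaps. The first bank now has law $\nu_r$.
2. Let $f$ be the indicator of the support of $\nu_1$. Subtract $f(\text{first bank})$ from the wire that holds $r$. This sets the wire to zero.
3. Apply $G$ to each bank.

Step 2 needs only a constant number of three-wire permutations. Write $f$ as a circuit of two-input operations $\psi$. Evaluate each into a fresh zero wire by $(a,a',c)\mapsto(a,a',c+\psi(a,a'))$. Subtract the result from the wire that holds $r$, and then undo the evaluation.

At the end, the banks have law $G\nu_0\otimes G\nu_0$ whatever the value of $r$. The other wires of the gadget are zero.

Now take the tree to be a path. In steps $1,\dots,n$, the first layer records $z$ and all other gates are identities. At step $n+1$, the first layer samples the coins $r_e$ and the banks, and sets $y_i=u_i(z_i\oplus p_i)$. Two layers of permutations add each $r_e$, modulo two, to the outputs at its endpoints. Each $r_e$ is then erased by its own gadget. Later steps are identities.

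This is a $0$-lock with constant depth and $O(n)$ wires. Pad it with idle wires and apply Lemma 14. ∎

### C.4 Proof of Proposition 10

Use the same path construction, but give each edge a bank of $2^\ell$ fair bits, sampled by one-wire gates in the first layer. The remaining layers are as follows.

1. In $\ell$ layers, a tree of controlled-NOT gates computes the parity $r_e$ of the bank in place.
2. Two layers add $r_e$ to the outputs at its endpoints.
3. In $\ell$ layers, the tree is undone.
4. One layer flips each bank bit with probability $(1-\alpha)/2$. This gate has inverse norm $1/\alpha$.

The depth is $2\ell+4$, and only the first layer is erasing.

Given all the coins $r_e$ and $u_i$, the final banks are independent. The bank of edge $e$ has density $1+(-1)^{r_e}\alpha^{2^\ell}\chi$ with respect to the uniform law, where $\chi$ is the $\pm1$ parity function. It can be coupled with a uniform string, except with probability $\alpha^{2^\ell}/2$.

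The family is therefore a $\zeta$-lock with $\zeta=n\alpha^{2^\ell}/2$. For $n\ge3$, Lemma 14 gives $N(2^{-n}+\zeta)\ge5/12$. ∎

## Appendix D. Proof of Theorem 11

A distribution has *dependency graph* $\mathbb G$ if any two disjoint sets of coordinates with no edge between them are independent.

Fix a product distribution $q=\bigotimes_iq_i$, and let $R_i=q_i\mathbf 1^\top$. For a distribution $\mu$, define the centered marginals
$$\kappa_S(\mu)=\prod_{i\in S}(I-R_i)\,\mu_S,\qquad \kappa_\emptyset(\mu)=1 .$$

**Lemma 15.** If $\mu$ and $\mu'$ both have dependency graph $\mathbb G$, then
$$\|\mu'-\mu\|\le2\sum_S\|\kappa_S(\mu')-\kappa_S(\mu)\| ,$$
where the sum runs over the nonempty connected sets $S$.

*Proof.* Expanding $I=\prod_{i\in V}\big((I-R_i)+R_i\big)$ gives, for every $V\subseteq[d]$,
$$\mu_V=\sum_{S\subseteq V}\kappa_S(\mu)\otimes q_{V\setminus S}.\tag{6}$$
The same holds for $\mu'$. By independence, $\kappa_S$ is the tensor product of the centered marginals on the connected components of $S$.

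Apply (6) to $\mu'$ with $V=[d]$. For each component $A$, write $\kappa_A(\mu')=\kappa_A(\mu)+e_A$, and expand the products. Each resulting term is specified by two objects:

- a family $\mathcal C$ of disjoint, pairwise nonadjacent, nonempty connected sets, namely the components that contribute a factor $e_A$;
- an arbitrary subset of $V_{\mathcal C}$, the set of vertices neither in nor adjacent to a member of $\mathcal C$.

Sum over the subset, using (6) for $\mu$. With $\partial\mathcal C$ denoting the remaining vertices, we obtain
$$\mu'=\sum_{\mathcal C}\Big(\bigotimes_{A\in\mathcal C}e_A\Big)\otimes q_{\partial\mathcal C}\otimes\mu_{V_{\mathcal C}} .$$
The empty family contributes $\mu$. In every term, the last two factors are probability distributions.

Put $X=\sum_A\|e_A\|$. Then
$$\|\mu'-\mu\|\le\prod_A(1+\|e_A\|)-1\le e^X-1 .$$
The claim follows because $\|\mu'-\mu\|\le2$ and $\min\{2,e^X-1\}\le2X$. ∎

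**Part 1.** Join two output variables if they have a common ancestor in the hidden frames. An output has at most $m^F$ hidden ancestors, so this graph has degree at most $\Delta=m^{2F}$. It is a dependency graph for every next-state distribution in the class. It has at most $d\Delta^{2t}$ connected sets of size $t$, because each is traced by a walk around a spanning tree. Set
$$\rho=\frac1{8\Delta^2},\qquad\sigma_0=m^{-F}\rho^{\Delta+1},\qquad\ell=\lceil\log_2(8dH/\epsilon)\rceil .$$

Fix two models and a triple $(h,x,a)$. Let $\mu,\mu'$ be the next-state distributions, and take $q_i=\mu_{\{i\}}$. Suppose first that $\|(\mu-\mu')_{\{i\}}\|\le\rho$ for every $i$.

Either model can be sampled as follows. Mark each hidden variable independently with probability $\sigma_0$. An unmarked variable takes its most likely value given its parents. A marked variable is drawn from the residual distribution.

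Let $\chi_i$ indicate that output $i$ has a marked ancestor, so that $\mathbb E\chi_i\le\rho^{\Delta+1}$. Every set $A$ contains at least $|A|/(\Delta+1)$ pairwise nonadjacent vertices, and their indicators are independent. Hence
$$\mathbb E\prod_{i\in A}\chi_i\le\rho^{|A|}.$$

Given the hidden frames, the outputs are independent, with laws $\nu_i$. When $\chi_i=0$, the law $\nu_i$ equals a fixed distribution. This distribution is within $2\rho^{\Delta+1}\le\rho$ of the model's $i$-th marginal, and therefore within $2\rho$ of $q_i$. For both models, it follows that
$$\|\kappa_S\|=\Big\|\mathbb E\bigotimes_{i\in S}(\nu_i-q_i)\Big\|\le\mathbb E\prod_{i\in S}(2\rho+2\chi_i)\le(4\rho)^{|S|}.$$

The connected sets with more than $\ell$ vertices thus contribute at most $2d\sum_{t>\ell}2^{-t}=2d\,2^{-\ell}$ to the sum in Lemma 15. A set with at most $\ell$ vertices contributes at most $2^\ell\|(\mu'-\mu)_S\|$. Consequently,
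$$\|\mu'-\mu\|\le\big(2^{\ell+1}+2/\rho\big)\sum_{S\text{ connected},\ |S|\le\ell}\|(\mu'-\mu)_S\|+4d\,2^{-\ell}.$$
Because of the term $2/\rho$, this inequality also holds when some single-variable marginals differ by more than $\rho$.

Each of these windows depends on at most $m^F\ell$ coordinates of $x$. The class therefore has local witnesses with
$$J\le d\ell\Delta^{2\ell},\qquad\omega=m^F\ell,\qquad C=2^{\ell+1}+2/\rho,\qquad\gamma\le\frac{\epsilon}{2H}.$$
The quantities $J$, $k^\omega$ and $C$ are polynomial in $dH/\epsilon$, so Theorem 7 applies.

**Part 2.** Use binary variables $z_i$, $y_i$ and $r_e$ on a path. Record $z$ during the first $n$ steps. Put $\sigma'=1-2^{-1/(F-1)}$.

At step $n+1$, in each hidden frame, each $r_e$ changes from $0$ to $1$ with probability $\sigma'$, and it never changes back. The variable $y_i$ does the same if $z_i\ne p_i$, and stays zero otherwise. After $F-1$ frames, the $r_e$ are independent fair coins and $y_i$ has the law of $u_i(z_i\oplus p_i)$. The observed frame adds the incident coins to each $y_i$ and resets every $r_e$ to zero. Later steps change nothing.

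Every variable has at most four parents and at most four children, and the noise is at most $\sigma'$. The family is a $0$-lock on fewer than $3n$ variables, so Lemma 14 applies. ∎

## Appendix E. Proof of Proposition 6

The edges of the torus split into four perfect matchings, which gives $D=4$. Each gate is idle with probability $5/8$, which gives $\alpha=1/4$.

The output $y\sim\mu$ can also be sampled as follows. Open each edge independently with probability $3/4$, and let each open edge flip its endpoints according to a fair coin. Given the open edges, $y$ is uniform subject to having even parity on each open component. In particular, $\mu$ is supported on even strings.

The critical probability of bond percolation on $\mathbb Z^2$ is $1/2$ (Kesten, 1980). At parameter $3/4$, the origin therefore lies in an infinite component with some probability $\theta>0$. A box of radius $L/2-1$ embeds in the torus. Hence each vertex lies in a component with at least $L/2$ vertices with probability at least $\theta$.

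Let $\nu$ be a Bayesian network with in-degree at most $L/2-2$. Let $i$ be a sink, and let $S$ be its set of parents. Let $Q$ resample $y_i$ from its conditional table in $\nu$. Since $Q\nu=\nu$, we have $\|Q\mu-\mu\|\le2\|\mu-\nu\|$.

With probability at least $\theta$, the component of $i$ contains a vertex outside $S\cup\{i\}$. In that case $y_i$ is uniform given $y_S$ and the open edges, so resampling changes it with probability $1/2$. Thus $Q\mu$ gives mass at least $\theta/2$ to odd strings. This implies $\|Q\mu-\mu\|\ge\theta$, and so $\|\mu-\nu\|\ge\theta/2$. ∎
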